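# Short Proofs of the Spiral-Down Results in Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** An airline that protects seats according to past high-fare demand, and overlooks that the protection level shapes this demand, can see its protection levels fall from flight to flight. Cooper, Homem-de-Mello, and Kleywegt (2006) determined the limiting behavior of this process in several models. They also showed that every finite limit is a fixed point of a quantile map, provided that the forecasting method is "good" and the data distribution is weakly continuous in the protection level. We give short proofs of these results under the original hypotheses, importing no limit theorem beyond the martingale convergence theorem. One elementary lemma yields both the goodness of their forecasting methods and the convergence of their stochastic approximation scheme. We also settle two cases that they left undecided. Under their $L^1$ bound, affine updates with slope below one converge for every intercept. In their exponential model, the protection levels diverge almost surely when the high fare exceeds $e$ times the low fare.

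*Subject classifications:* Probability: martingales, stochastic approximation. Forecasting: misspecified models. Transportation: airline seat allocation.

## 1. Introduction

Airlines hold back seats for passengers who will pay a high fare. The rule of Littlewood (1972) sets the number held back, called the protection level, at a quantile of the forecast high-fare demand. If passengers take the low fare whenever it is offered, then recorded high-fare demand depends on the protection level. A low level produces low observations, and these can lower the level again. Boyd et al. (2001) exhibited this spiral by simulation, and Cooper, Homem-de-Mello, and Kleywegt (2006), henceforth CHK, analyzed it mathematically.

The main result of CHK is that protection levels converge in many cases, and that the limit is a fixed point. They state it as a series of propositions, which form three groups.

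1. For a good forecasting method and a weakly continuous data distribution, limits of forecasts and of protection levels determine each other through a fixed-point condition. One direction requires a unique limiting quantile (their Propositions 15 and 16).
2. The empirical distribution is good, and so is a sample-mean forecast under parametric and moment assumptions (their Propositions 3 and 4).
3. The limiting behavior can be identified in a deterministic model, for affine updates under an $L^1$ bound, and for stochastic approximation under a sign condition (their Propositions 1, 2, 5–7, 9, and 11).

In this paper we prove all three groups with no added hypotheses. The main tool is a barrier lemma. If a process has square-summable increments and is pushed down whenever it lies above a level, then its upper limit is at most that level. The exceptional null set is the same for all levels, so the level may depend on the sample path. The lemma therefore handles forecasts, whose limits are random, as easily as stochastic approximation, whose limit is not. Table 1 shows what is saved.

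**Table 1** Ingredients of the proofs.

| Result | In CHK | Here |
|---|---|---|
| Empirical distribution is good | Strong law of Chow (1967); a lemma on random atoms, proved by linear programming duality; measurability lemmas for the Lévy metric | Barrier lemma at rational points |
| Sample-mean forecast is good | The same strong law; a moment convergence theorem | Barrier lemma |
| Stochastic approximation | A theorem imported from Benveniste et al. (1990) | Barrier lemma |
| Normal model | Joint induction on three marginal laws | Solving the recursion |
| Deterministic model | Two hitting-time arguments | Iterating one map |
| Fixed-point condition | A quantile lemma and two further arguments by contradiction | One threshold argument |

Two steps are the same as in CHK and are repeated for completeness. They are the choice of martingale for affine updates and the passage of quantiles to a weak limit (their Lemma 4).

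The shorter arguments also give more. A telescoping identity finds the limit of affine updates with slope below one and nonzero intercept. A product formula shows that the martingale limit in the exponential model is positive. CHK leave both questions undecided.

The technique behind the barrier lemma is classical. Blum (1954) proved almost sure convergence of the scheme of Robbins and Monro (1951) by separating a convergent noise series and then arguing path by path. Derman and Sacks (1959) similarly reduced convergence to a lemma on real sequences. It is also well known that a sample mean is a stochastic approximation; see Nguyen et al. (2026, Section 2.6) for a recent account.

The shortest alternative that we know to the proofs in CHK uses separate tools for the two tasks. Goodness follows from a martingale, Kronecker's lemma, Cesàro averaging, and a countable family of test functions, along the lines of Berti et al. (2004, Section 2). Stochastic approximation follows from the theorem of Robbins and Siegmund (1971). We keep the countable family, and one lemma replaces the three auxiliary limit results.

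Later work has taken the model in other directions. Lee et al. (2012) give further conditions for the convergence of empirical quantiles, and Catalán (2026) studies the cost of ignoring such feedback in two-stage programs. We do not treat these results. Nor do we treat the extensions in Section 6 of CHK, their Proposition 10, or their supplementary Proposition OA–2.

Section 2 sets up the model, and Section 3 treats its deterministic case. Section 4 concerns good forecasting methods, Section 5 three updating rules, and Section 6 the fixed-point condition. Section 7 concludes. The Appendix contains the barrier lemma and the proofs of the propositions.

## 2. The Framework

A flight has $c$ seats and fares $p_1>p_2>0$. Put $\gamma:=1-p_2/p_1\in(0,1)$. The $\gamma$-quantiles of a distribution function $H$ form the set
$$H^{-1}(\gamma):=\{\ell: H(\ell-)\le\gamma\le H(\ell)\}.$$
This is a nonempty compact interval, with $H<\gamma$ to its left and $H>\gamma$ to its right. We write $H^k\xrightarrow{w}H$ for weak convergence, that is, convergence at the continuity points of $H$.

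After flight $k$, the airline holds an observation $X^k$, a forecast distribution function $\hat H^k$, and a protection level $L^k$ for the next flight. All three are adapted to a filtration $\{\mathcal F^k\}$. The true distribution function of an observation made under level $\ell$ is $G(\ell,\cdot)$, where $\ell$ ranges over a closed subset of $\mathbb R$. Thus, with probability one (w.p.1),
$$\mathbb P[X^{k+1}\le x\mid\mathcal F^k]=G(L^k,x)\quad\text{for all }x. \tag{1}$$
The airline chooses $L^k\in(\hat H^k)^{-1}(\gamma)$, and ties may be broken in any adapted way. The definition of a quantile gives the *threshold rule*
$$\hat H^k(x)>\gamma\ \Rightarrow\ L^k\le x,\qquad\qquad \hat H^k(x-)<\gamma\ \Rightarrow\ L^k\ge x. \tag{2}$$

The basic forecast is the empirical distribution
$$\hat H^k(x):=\frac1k\sum_{j=1}^k\mathbb I_{\{X^j\le x\}}. \tag{3}$$
Under (3), the protection level never moves away from the latest observation:
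$$X^{k+1}\le L^k\ \Rightarrow\ L^{k+1}\le L^k,\qquad\qquad X^{k+1}\ge L^k\ \Rightarrow\ L^{k+1}\ge L^k. \tag{4}$$
Indeed, in the first case $\hat H^{k+1}(L^k)\ge(k\gamma+1)/(k+1)>\gamma$. In the second, $\hat H^{k+1}(L^k-)\le k\gamma/(k+1)<\gamma$. Now apply (2).

## 3. The Deterministic Case

Suppose that each flight attracts $d\ge0$ customers, all of whom prefer the low fare but accept the high one. The airline records those who find the low fare closed, so
$$X^{k+1}=\psi(L^k),\qquad \psi(\ell):=[d-(c-\ell)^+]^+=\min\{(\ell+d-c)^+,\,d\}. \tag{5}$$

**Proposition 1** (CHK, Propositions 1 and 2). *Suppose that (3) and (5) hold and $L^0\ge0$.*

*(i) If $d<c$, then $\{L^k\}$ is nonincreasing and $L^k=X^k=0$ for all large $k$.*

*(ii) If $d>c$ and $L^0\le d$, then $\{L^k\}$ is nondecreasing and $L^k=X^k=d$ for all large $k$.*

Part (i) is the spiral down: the airline ends up selling no high-fare tickets.

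## 4. Good Forecasting Methods

Let $\{Y^k\}$ be any adapted real sequence, and let $F^k$ be the conditional distribution function of $Y^{k+1}$ given $\mathcal F^k$.

**Definition 1** (CHK). Adapted random distribution functions $\{\hat H^k\}$ form a *good forecasting method* for $\{Y^k\}$ if, on every path outside one null set, $F^k\xrightarrow{w}F^*$ implies $\hat H^k\xrightarrow{w}F^*$. The limit $F^*$ may depend on the path.

**Proposition 2** (CHK, Propositions 3 and 4).

*(i) The empirical distribution of $Y^1,\dots,Y^k$ is a good forecasting method for $\{Y^k\}$.*

*(ii) Let $\mathbb M\subset\mathbb R$ be closed. For $u\in\mathbb M$, let $H(u,\cdot)$ be a distribution function with mean $u$, weakly continuous in $u$. Put $U^k:=\mathbb E[Y^{k+1}\mid\mathcal F^k]$. Suppose that, w.p.1, $F^k=H(U^k,\cdot)$ and $\sup_k\mathbb E[(Y^{k+1})^2\mid\mathcal F^k]\le B$ for an integrable random variable $B$. Then the forecast $\hat H^k:=H(M^k,\cdot)$, based on the sample mean $M^k\in\mathbb M$ of $Y^1,\dots,Y^k$, is good for $\{Y^k\}$.*

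Both forecasts are weakly continuous functions of $(Y^1,\dots,Y^k)$, so they are measurable and adapted.

## 5. Three Updating Rules

### 5.1. Affine Updates

Suppose that, for constants $\alpha$ and $\beta$,
$$\mathbb E[L^k\mid\mathcal F^{k-1}]=\frac{k-1+\beta}{k}L^{k-1}+\frac\alpha k. \tag{6}$$
Fix an integer $m\ge1$ with $m-1+\beta>0$. For $k\ge m-1$, put
$$f^k:=\prod_{j=m}^k\frac{j}{j-1+\beta},\qquad g^k:=\alpha\sum_{j=m}^k\frac{f^j}{j}.$$

**Assumption (A).** $\sup_{k\ge m}\mathbb E|f^kL^k-g^k|<\infty$.

**Proposition 3** (extends CHK, Proposition 5). *Under (6) and Assumption (A), $\{f^kL^k-g^k\}_{k\ge m}$ is a martingale that converges w.p.1 to a finite random variable $A$. Moreover, w.p.1:*

*(i) if $\beta<1$, then $L^k\to\alpha/(1-\beta)$;*

*(ii) if $\beta=1$ and $\alpha=0$, then $\{L^k\}$ is itself a martingale and $L^k\to A$;*

*(iii) if $\beta=1$ and $\alpha\ne0$, then $L^k\to\operatorname{sgn}(\alpha)\infty$.*

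CHK obtain (i) for $\alpha=0$. Part (ii) is the martingale convergence theorem itself, so no proof can avoid that theorem.

In the next two models $L^0$ is a constant, and $M^k$ is the mean of $X^1,\dots,X^k$.

**The Normal Case.** Here $G(\ell,\cdot)=N(\ell,\sigma^2)$ and $\hat H^k=N(M^k,\sigma^2)$. Hence $L^k=\alpha+\beta M^k$ with $\alpha=\sigma\Phi^{-1}(\gamma)$ and $\beta=1$, where $\Phi$ is the standard normal distribution function.

**The Exponential Case.** Here $L^0>0$, and $G(\ell,\cdot)$ and $\hat H^k$ are exponential with means $\ell$ and $M^k$. Hence $L^k=\alpha+\beta M^k$ with $\alpha=0$ and $\beta=\ln(p_1/p_2)>0$.

**Proposition 4** (extends CHK, Propositions 6 and 7). *In both cases, (6) and Assumption (A) hold with $m=1$. Let $A$ be the limit in Proposition 3.*

*(i) In the normal case, $A\sim N(L^0,\sigma^2\pi^2/6)$. W.p.1, $L^k$ tends to $-\infty$ if $\gamma<1/2$, to $A$ if $\gamma=1/2$, and to $+\infty$ if $\gamma>1/2$.*

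*(ii) In the exponential case, $A>0$ w.p.1. W.p.1, $L^k$ tends to $0$ if $p_1/p_2<e$, to $A$ if $p_1/p_2=e$, and to $+\infty$ if $p_1/p_2>e$.*

For $p_1/p_2>e$, CHK obtain divergence only on the event $\{A>0\}$.

### 5.2. Empirical Distribution

Replace $d$ in Section 3 by i.i.d. demands $D^k\ge0$, and keep (3) and $L^0\ge0$. The observation is either untruncated, or truncated to the number of high-fare sales:
$$X^{k+1}=[D^{k+1}-(c-L^k)^+]^+\quad\text{or}\quad X^{k+1}=\min\{[D^{k+1}-(c-L^k)^+]^+,\,c,\,(L^k)^+\}. \tag{7}$$
By (2), $L^k\ge0$. We have $X^{k+1}\le L^k$ always in the truncated case, and in the untruncated case if $D^k\le c$ w.p.1. In these two cases, (4) shows that $\{L^k\}$ is nonincreasing, and so it converges. CHK reach this conclusion through order statistics.

We do not treat their informal remark on the case $D^k\ge c$. It needs a further hypothesis, since the level never moves when $D^k\equiv c$ and $L^0<c$.

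### 5.3. Stochastic Approximation Updates

The scheme of van Ryzin and McGill (2000) updates the level directly:
$$L^{k+1}:=L^k+\xi_k\big(\gamma-\mathbb I_{\{X^{k+1}\le L^k\}}\big). \tag{8}$$
The constants $\xi_k\ge0$ satisfy $\sum\xi_k=\infty$ and $\sum\xi_k^2<\infty$. Put $F(\ell):=G(\ell,\ell)$ for $\ell\in\mathbb R$.

**Assumption (B1).** There is an $\ell^*$ such that $\inf_I F>\gamma$ for each compact interval $I\subset(\ell^*,\infty)$, and $\sup_I F<\gamma$ for each compact interval $I\subset(-\infty,\ell^*)$.

**Proposition 5** (CHK, Proposition 9). *Under (1), (8), and Assumption (B1), $L^k\to\ell^*$ w.p.1.*

If $F$ is continuous at $\ell^*$, then $F(\ell^*)=\gamma$, and so $\ell^*\in G^{-1}(\ell^*,\gamma)$.

Proposition 11 of CHK follows by computing $F$ for the observations (7). In both cases $F(\ell)=0$ for $\ell<0$. For $\ell\ge0$, we have $F(\ell)=1$ in the truncated case and $F(\ell)=\mathbb P[D^1\le\max\{c,\ell\}]$ in the untruncated case. Thus $L^k\to0$ w.p.1 in the truncated case, and also in the untruncated case if $\mathbb P[D^1\le c]>\gamma$. In the untruncated case with $\mathbb P[D^1\le c]<\gamma$, if $F$ never equals $\gamma$, then (B1) holds with $\ell^*>c$ equal to the $\gamma$-quantile of $D^1$.

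## 6. Relating the Limits of Forecasts and Protection Levels

We return to the general process of Section 2.

**Assumption (C1).** The forecasts $\{\hat H^k\}$ are good for $\{X^k\}$.

**Assumption (C2).** The map $\ell\mapsto G(\ell,\cdot)$ is weakly continuous.

**Proposition 6** (CHK, Propositions 15 and 16). *Under (C1) and (C2), the following hold on every path outside one null set.*

*(i) If $\hat H^k\xrightarrow{w}H$, then the distance from $L^k$ to $H^{-1}(\gamma)$ tends to zero.*

*(ii) If $L^k\to L\in\mathbb R$, then $\hat H^k\xrightarrow{w}G(L,\cdot)$ and $L\in G^{-1}(L,\gamma)$.*

*(iii) If $\hat H^k\xrightarrow{w}H$ and $H^{-1}(\gamma)=\{L\}$, then $L^k\to L$ and $G^{-1}(L,\gamma)=\{L\}$.*

CHK assume that the convergence in each hypothesis occurs w.p.1. The pathwise form includes their statements, and the limit $L$ in (iii) is then a random variable because it is the limit of the $L^k$.

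## 7. Conclusions

Most of the convergence theory in CHK reduces to comparing a sequence with a fixed level. The threshold rule does this for quantiles, and the barrier lemma does it for averages and stochastic approximation. The affine models need only a martingale and an explicit solution.

The barrier lemma relies on square-summable increments. It therefore says nothing about exponential smoothing with a constant weight, which CHK also leave open.

## Appendix. Auxiliary Results and Proofs

Beyond elementary facts about distributions and conditional expectations, we use one theorem.

**Martingale convergence theorem** (Chung 1974, Theorem 9.4.4). *A martingale $\{N^k\}$ with $\sup_k\mathbb E|N^k|<\infty$ converges w.p.1 to a finite limit.*

Suppose that each $\Delta^k$ is $\mathcal F^{k+1}$-measurable and $\sum_k\mathbb E[(\Delta^k)^2]<\infty$. Then, w.p.1,
$$\sum_k(\Delta^k)^2<\infty\quad\text{and}\quad N^n:=\sum_{k<n}\big(\Delta^k-\mathbb E[\Delta^k\mid\mathcal F^k]\big)\ \text{ converges.} \tag{9}$$
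Indeed, the first series has finite mean, and $\{N^n\}$ is a martingale with $\mathbb E[(N^n)^2]\le\sum_k\mathbb E[(\Delta^k)^2]$.

**Lemma 1** (Barrier lemma). *Let $\{V^k\}$ be an adapted real sequence whose increments $\Delta^k:=V^{k+1}-V^k$ satisfy $\sum_k\mathbb E[(\Delta^k)^2]<\infty$. Let $\xi_k\ge0$ with $\sum\xi_k=\infty$. Outside one null set, the following holds for every $a\in\mathbb R$ and every nonincreasing $\delta:[a,\infty)\to(0,\infty)$. If*
$$\mathbb E[\Delta^k\mid\mathcal F^k]\le-\xi_k\,\delta(V^k)\quad\text{for all large }k\text{ such that }V^k>a,$$
*then $\limsup V^k\le a$.*

*Proof.* Fix a path on which (9) holds. If $s$ is large and $V^k>a$ for $s\le k<n$, then
$$V^n\le V^s+N^n-N^s-\sum_{k=s}^{n-1}\xi_k\,\delta(V^k). \tag{10}$$
Suppose that $V^k>a$ for all $k\ge s$. Then (10) bounds these $V^k$ above by some $b$. Hence $\delta(V^k)\ge\delta(b)>0$, and (10) gives $V^n\to-\infty$, a contradiction.

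So $V^k\le a$ infinitely often. Let $i$ be the last index before $n$ with $V^i\le a$, so that $i\to\infty$ as $n\to\infty$. By (10) with $s=i+1$,
$$V^n\le a+\Delta^i+N^n-N^{i+1},$$
and the right side tends to $a$ by (9). □

**Lemma 2.** *Let $\{Z^k\}$ be adapted with $C:=\sup_k\mathbb E[(Z^k)^2]<\infty$. Put $V^k:=k^{-1}\sum_{j=1}^kZ^j$ and $U^k:=\mathbb E[Z^{k+1}\mid\mathcal F^k]$. Then, w.p.1,*
$$\liminf U^k\le\liminf V^k\le\limsup V^k\le\limsup U^k.$$

*Proof.* With $V^0:=0$, the increment $\Delta^k=(Z^{k+1}-V^k)/(k+1)$ has second moment at most $4C/(k+1)^2$. Its conditional mean is $(U^k-V^k)/(k+1)$. If $a>\limsup U^k$, then $U^k\le a-\delta$ for some constant $\delta>0$ and all large $k$. Lemma 1 with $\xi_k=1/(k+1)$ gives $\limsup V^k\le a$. For the lower bound, replace $Z^k$ by $-Z^k$. □

**Proof of Proposition 1.** If $X^k\le x$ for all large $k$, then $\hat H^k(x)\to1$, so $L^k\le x$ for all large $k$ by (2). Since $\psi$ is nondecreasing, it follows that $X^k\le\psi(x)$ for all large $k$. Lower bounds propagate in the same way.

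Start from $0\le X^k\le d$, and let $\psi_n$ be the $n$th iterate of $\psi$. By induction on $n$, both $X^k$ and $L^k$ lie in $[\psi_n(0),\psi_n(d)]$ for all large $k$. By (5), for large $n$ this interval is $\{0\}$ if $d<c$, and $\{d\}$ if $d>c$.

For monotonicity, note that $L^k\in[0,d]$ for $k\ge1$ by (2). If $d<c$, then $\psi(\ell)\le\ell$ for $\ell\ge0$. If $d>c$, then $\psi(\ell)\ge\ell$ for $\ell\le d$. Now apply (4). □

**Proof of Proposition 2.** (i) Apply Lemma 2 to $Z^k=\mathbb I_{\{Y^k\le r\}}$ for each rational $r$, and discard the countably many null sets. Suppose that $F^k\xrightarrow{w}F^*$ on a remaining path. Take continuity points $x<y$ of $F^*$ and a rational $r$ between them. Then
$$\limsup\hat H^k(x)\le\limsup\hat H^k(r)\le\limsup F^k(r)\le F^*(y).$$
Letting $y\downarrow x$ gives $\limsup\hat H^k(x)\le F^*(x)$. The same argument with $y<r<x$ gives $\liminf\hat H^k(x)\ge F^*(x)$.

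(ii) Since $\mathbb E[(Y^k)^2]\le\mathbb E[B]$, Lemma 2 applies to $Z^k=Y^k$. Also $(U^k)^2\le B<\infty$ w.p.1. Outside a null set, suppose that $F^k=H(U^k,\cdot)\xrightarrow{w}F^*$. Every limit point $u$ of the bounded sequence $\{U^k\}$ lies in $\mathbb M$ and satisfies $H(u,\cdot)=F^*$. So $u$ is the mean of $F^*$, and therefore $U^k\to u$. By Lemma 2, $M^k\to u$, and hence $\hat H^k\xrightarrow{w}H(u,\cdot)=F^*$. □

**Proof of Proposition 3.** Multiplying (6) by $f^k$ shows that $f^kL^k-g^k$ is a martingale. By Assumption (A), it converges w.p.1 to a finite $A$. If $\beta=1$, then $f^k=1$ and $g^k=\alpha\sum_{j=m}^k1/j$, which gives (ii) and (iii).

For any $\beta$, we have $f^j-f^{j-1}=(1-\beta)f^j/j$, and so
$$f^k-1=(1-\beta)\sum_{j=m}^k\frac{f^j}{j}. \tag{11}$$
Let $\beta<1$ and $\ell^*:=\alpha/(1-\beta)$. By (11), $g^k=\ell^*(f^k-1)$, so $f^k(L^k-\ell^*)\to A-\ell^*$. Since $f^j\ge1$, (11) also gives $f^k\to\infty$. Hence $L^k\to\ell^*$. □

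**Proof of Proposition 4.** In both cases $L^k=\alpha+\beta M^k$, so
$$kL^k=(k-1)L^{k-1}+\alpha+\beta X^k\qquad(k\ge1). \tag{12}$$
Since $\mathbb E[X^k\mid\mathcal F^{k-1}]=L^{k-1}$, this gives (6).

(i) Write $X^k=L^{k-1}+\sigma W^k$. Given $\mathcal F^{k-1}$, the variable $W^k$ is standard normal, so the $W^k$ are i.i.d. By (12),
$$L^k-g^k=L^0+\sigma\sum_{j=1}^k\frac{W^j}{j}\ \sim\ N\Big(L^0,\ \sigma^2\sum_{j=1}^kj^{-2}\Big).$$
This gives Assumption (A) and the law of $A$. The limits follow from Proposition 3, because $\alpha$ has the sign of $\gamma-1/2$.

(ii) Write $X^k=L^{k-1}W^k$. In the same way, the $W^k$ are i.i.d. exponential with mean one. By (12),
$$f^kL^k=L^0\prod_{j=1}^k(1+\eta^j),\qquad \eta^j:=\frac{\beta(W^j-1)}{j-1+\beta}>-1.$$
The product is positive with mean one, so Assumption (A) holds. The $\eta^j$ have conditional mean zero and summable variances. By (9), both $\sum\eta^j$ and $\sum(\eta^j)^2$ converge w.p.1. Hence so does $\sum\ln(1+\eta^j)$, and $A>0$.

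For $\beta\le1$, the limits follow from Proposition 3. For $\beta>1$, the sequence $f^k$ is positive and decreasing. Its limit is zero, since otherwise the right side of (11) would tend to $-\infty$. As $f^kL^k\to A>0$, it follows that $L^k\to\infty$. □

**Proof of Proposition 5.** The increment $L^{k+1}-L^k$ is at most $\xi_k$ in absolute value. By (1), its conditional mean is $-\xi_k(F(L^k)-\gamma)$. For $a>\ell^*$, the function
$$\delta(x):=\inf_{a\le\ell\le x}F(\ell)-\gamma$$
is nonincreasing, and it is positive by (B1). Lemma 1 gives $\limsup L^k\le a$ for all $a>\ell^*$, w.p.1. Applied to $-L^k$, it gives $\liminf L^k\ge\ell^*$ in the same way. □

**Proof of Proposition 6.** Discard the null sets in (1) and (C1).

(i) Let $x$ be a continuity point of $H$ to the right of $H^{-1}(\gamma)$. Then $\hat H^k(x)\to H(x)>\gamma$, so $L^k\le x$ for all large $k$ by (2). If $x$ lies to the left instead, then $\hat H^k(x)\to H(x)<\gamma$, so $L^k\ge x$ for all large $k$. Continuity points are dense, and (i) follows.

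(ii) By (C2), $G(L^k,\cdot)\xrightarrow{w}G(L,\cdot)$. By (1) and (C1), $\hat H^k\xrightarrow{w}G(L,\cdot)$. By (i), $L$ lies in the closed interval $G^{-1}(L,\gamma)$.

(iii) By (i), $L^k\to L$. By (ii) and the uniqueness of weak limits, $H=G(L,\cdot)$. □
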